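# Descartes' Rule of Signs for Multivariate Radial Basis Function Networks and the Power of Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a rule of signs for Gaussian radial basis function (RBF) neural networks with $d\ge 2$ input nodes and unrestricted parameters. On most rays through a sufficiently thin spherical shell, a network that uses its $j$-th width for $k_j$ units has at most $\sum_j \ell(k_j)$ zeros, where $\ell(k)$ is the least $\ell$ with $\binom{\lfloor d/2\rfloor+\ell}{\ell}>k$. Thus, in high dimensions, units that share a width count only logarithmically. The rule determines up to a polynomial, for all $d$ and $r\le s$, how many units a network with $r$ widths needs for a classification task that $s$ units of different widths can solve. For fixed $r$ and $s$ this number is $\Theta(d^{\lceil s/r\rceil-1})$. Companion results cover uniform approximation and discrete inputs. Finally, each additional width yields an exponential saving: for every fixed $r$, there is a network with $r+1$ units whose approximation in $L^2(\mathbb R^d)$ with $r$ widths requires $2^{\Omega(d)}$ units.

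## 1 Introduction

Descartes' rule of signs bounds the number of positive zeros of a polynomial without reference to its degree. Laguerre extended the rule to sums of exponentials (see Pólya and Szegő, 1976, Part V), and Schmitt (2002) carried it over to Gaussian radial basis function (RBF) neural networks with one input node. One purpose of his rules was to measure the value of the width parameter. A single common width suffices for universal approximation (Park and Sandberg, 1991), so the question is how many hidden units are saved by using several. Schmitt showed that two widths can save a factor of 1.5 in the exact simulation of networks with zero bias. He left open whether widths help in the presence of a bias, and he asked for bounds on approximate computation and for a rule covering nonuniform widths and centers.

Univariate rules apply to networks with many input nodes by restriction to a line. This is how Bengio et al. (2006) used Schmitt's result to exhibit limitations of Gaussian kernel machines. A fixed line, however, reveals little about widths. On a line, $k$ units of equal width can produce $k-1$ zeros, and $k$ units of distinct widths at most $2k-2$ (Kalai et al., 2010).

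We show that the picture changes when a network has to oscillate in many directions at once. Let $n=\lfloor d/2\rfloor$, where $d$ is the number of input nodes, and let $\ell_n(k)$ be the least $\ell$ with $\binom{n+\ell}{\ell}>k$. Suppose a network with arbitrary bias uses $r$ widths, the $j$-th one for $k_j$ units. Our main theorem says that on most rays through a sufficiently thin spherical shell it has at most

$$\ell_n(k_1)+\cdots+\ell_n(k_r)$$

zeros. Nothing is assumed about the weights, the centers, or the values of the widths. A new width buys one zero for the price of one unit, whereas $\ell$ zeros from a single width cost on the order of $d^{\ell-1}$ units. The admissible thickness of the shell comes from a compactness argument. We therefore add two rules with explicit parameters, one for classification with a margin and one for inputs from $\{-1,0,1\}^d$. The three rules are proved in Section 2.

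In Section 3 we turn from shells to the whole space. We show that a Gaussian is almost orthogonal to every network of subexponential size that is built from a bounded number of other widths.

The consequences for network size are drawn in Section 4. A task that $s$ concentric units solve requires, with $r\le s$ widths, a number of units between

$$\max\left\{s,\binom{n+m}{m}\right\}\quad\text{and}\quad r\binom{2d+m}{m},\qquad m=\lceil s/r\rceil-1 .$$

These bounds are polynomially related for all values of the parameters. Exponential lower bounds persist when the network only has to do slightly better than guessing. Moreover, $r+1$ widths are exponentially more powerful than $r$ widths for every fixed $r$. For networks with many input nodes, this answers Schmitt's questions about bias and approximation.

The closest earlier results concern what is here the case $r=1$. Up to a common positive factor, a uniform-width network with zero bias is a sum of exponential ridge functions. Radial functions are known to be hard to approximate by ridge functions (Eldan and Shamir, 2016; Daniely, 2017; Safran et al., 2019; Bortolotto et al., 2026), and the sign patterns of exponential sums are subject to the rank bound of Forster (2002). In complex analysis, Al Helal and Lebl (2025), extending work of D'Angelo and Lebl (2012), proved that a nonzero analytic function vanishing to order $m$ on the unit sphere of $\mathbb C^n$ has Hermitian rank at least $\binom{n+m}{m}$. This is an algebraic counterpart of our rule for one width. With two or more widths, there is no common factor to remove, and units of different widths may cancel to arbitrary precision.

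For unrestricted widths, Darrow (2026) has determined sharp approximation rates on the line, and Wei et al. (2026) have given exponential lower bounds for approximate Gaussian ranks. These results count units irrespective of how many widths occur. We know of no earlier superpolynomial separation between $r\ge2$ widths and more widths.

## 2 Rules of Signs for Multivariate RBF Neural Networks

Throughout, $d\ge2$ and $n=\lfloor d/2\rfloor$.

**Definition 1.** *An RBF neural network with $d$ input nodes and $k$ hidden units computes a function*

$$w_0+\sum_{i=1}^k w_i\exp\left(-\frac{\|x-c_i\|^2}{\sigma_i^2}\right)$$

*with bias $w_0\in\mathbb R$, output weights $w_i\in\mathbb R$, centers $c_i\in\mathbb R^d$, and widths $\sigma_i>0$. It has $r$ widths if the $\sigma_i$ take at most $r$ values.*

It is convenient to collect units of equal width and to treat the bias as a unit of infinite width.

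**Definition 2.** *A Gaussian sum of type $(k_1,\dots,k_q)$ is a function*

$$f(x)=\sum_{j=1}^q\sum_{i=1}^{k_j} w_{ji}\exp\left(-\lambda_j\|x\|^2+2b_{ji}\cdot x\right) \tag{1}$$

*with $w_{ji},\lambda_j\in\mathbb R$ and $b_{ji}\in\mathbb R^d$. The terms with first index $j$ form the $j$-th class. For $k\ge1$, we write $\ell_n(k)$ for the least integer $\ell$ with $\binom{n+\ell}{\ell}>k$.*

A network that uses its $j$-th width $k_j$ times computes a Gaussian sum of type $(k_1,\dots,k_r,1)$. The last entry can be dropped if the bias is zero. We have $\ell_n(1)=1$ and $\ell_n(k)\le k$, and for $k<2^n$ we have $\ell_n(k)\le1+\log_2k$.

We count zeros in the shell

$$\Omega_h=\{x\in\mathbb R^d:1\le\|x\|^2\le1+h\}.$$

Translations and dilations preserve the type of a Gaussian sum, so the results apply to every shell with the same ratio of radii. The unit sphere carries the uniform probability measure $dv$.

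An *exponential polynomial of order at most $m$* is a real univariate function annihilated by a product of $m$ operators $d/dt+\lambda$ with real $\lambda$. Unless it vanishes identically, it has at most $m-1$ real zeros (Pólya and Szegő, 1976, Part V, No. 75). Zeros are always counted with multiplicity.

Laguerre's proof removes one exponential at a time by means of a first-order operator. For Gaussians the obvious operators are $\partial/\partial x_a+2\lambda x_a$, but those belonging to different widths do not commute. We use instead complex combinations of them, familiar from the theory of Landau levels. For $1\le a\le n$ let

$$\zeta_a(x)=x_{2a-1}+\mathrm i x_{2a},\qquad \bar\partial_a=\frac12\left(\frac{\partial}{\partial x_{2a-1}}+\mathrm i\frac{\partial}{\partial x_{2a}}\right),$$

and write $\zeta$ and $\bar\partial$ for the corresponding $n$-tuples.

**Lemma 1.** *The operators $\bar\partial_a+\lambda\zeta_a$, for $1\le a\le n$ and $\lambda\in\mathbb R$, commute with each other. If $f$ is given by (1), and each $p_j$ is a polynomial on $\mathbb C^n$ that vanishes at $\zeta(b_{j1}),\dots,\zeta(b_{jk_j})$, then*

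$$\prod_{j=1}^q p_j(\bar\partial+\lambda_j\zeta)\,f=0 .$$

*Proof.* The first claim holds because $\bar\partial_a\zeta_{a'}=0$ for all $a,a'$. Further, $\bar\partial_a\|x\|^2=\zeta_a(x)$ and $\bar\partial_a(2b\cdot x)=\zeta_a(b)$. Hence $\exp(-\lambda\|x\|^2+2b\cdot x)$ is an eigenfunction of $\bar\partial_a+\lambda\zeta_a$ with eigenvalue $\zeta_a(b)$. So the $j$-th factor annihilates the $j$-th class, and by commutativity it may be applied first. □

Counting coefficients shows that $p_j$ can be chosen nonzero and of degree at most $\ell_n(k_j)$. Thus $f$ satisfies a differential equation whose order may be exponentially smaller than its number of terms.

### 2.1 Thin Shells

Two more lemmas are needed to pass from this equation to a bound on zeros. The first one controls cancellation. It is the standard Bautin ideal argument (see, e.g., Françoise and Yomdin, 1997).

**Lemma 2.** *Let $F(z,p)$ be an entire function of two tuples of complex variables. Suppose $p_\nu\to p^*$ and $F(\cdot,p_\nu)\not\equiv0$ for all $\nu$. Then there are numbers $\eta_\nu>0$ such that a subsequence of $F(\cdot,p_\nu)/\eta_\nu$ converges locally uniformly to an entire function that is not identically zero.*

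*Proof.* Write $F=\sum_\alpha a_\alpha(p)z^\alpha$. The ring of holomorphic germs at $p^*$ is Noetherian, so the ideal generated by all $a_\alpha$ is generated by those with $\alpha$ in some finite set $J$.

We use Cartan's theorem on division with bounds (Gunning and Rossi, 1965, Section II.D). It provides a closed polydisc $\Delta$ around $p^*$ and a constant $K$ with the following property. Every function $a$ holomorphic near $\Delta$ whose germ lies in the ideal can be written on $\Delta$ as $\sum_{\alpha\in J}u_\alpha a_\alpha$ with $|u_\alpha|\le K\sup_\Delta|a|$.

Put $\eta(p)=\sum_{\alpha\in J}|a_\alpha(p)|$. By Cauchy's estimates, for each $R>0$ there is a constant $K_R$ such that

$$|a_\alpha(p)|\le K\eta(p)\sup_\Delta|a_\alpha|\le K_R\,\eta(p)R^{-|\alpha|}$$

for all $\alpha$ and all $p\in\Delta$. Hence, for large $\nu$, the number $\eta_\nu=\eta(p_\nu)$ is positive and the functions $F(\cdot,p_\nu)/\eta_\nu$ are locally uniformly bounded. By Montel's theorem a subsequence converges. The limit is nonzero, since the absolute values of its coefficients with index in $J$ sum to one. □

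The second lemma is Laguerre's argument for terms with widely different growth rates. Convergence in $C^\infty$ means uniform convergence of each derivative on $[0,1]$.

**Lemma 3.** *Consider a sequence of functions $u=\sum_{i=1}^G e^{A_i}U_i$, where the real functions $A_i,U_i$ are analytic on $[0,1]$ and depend on a suppressed index $\nu$. Assume the following as $\nu\to\infty$.*

*(a) Each $U_i$ converges in $C^\infty$ to a nonzero exponential polynomial $\Phi_i$ of order at most $m_i$.*

*(b) For $i\ne i'$ there are numbers $M\to\infty$ such that $(A_i-A_{i'})'/M$ converges in $C^\infty$ to a nonzero constant.*

*Then for all large $\nu$ the function $u$ has at most $m_1+\cdots+m_G-1$ zeros in $[0,1]$.*

*Proof.* We may take each $m_i$ minimal, and we use induction on their sum. If the sum is 1, then $\Phi_1$ has no zero, and neither has $u$ for large $\nu$.

Otherwise we choose a function $a$ as follows. If $m_1\ge2$, let $a$ be a constant such that $\Phi_1'-a\Phi_1$ is nonzero and of order $m_1-1$. If $m_1=1$, then $U_1$ has no zero for large $\nu$, and we let $a=U_1'/U_1$. In both cases $a$ converges in $C^\infty$.

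Put $\tilde u=u'-(A_1'+a)u$. This equals $e^W(e^{-W}u)'$ for a primitive $W$ of $A_1'+a$. By Rolle's theorem, $u$ has at most one zero more than $\tilde u$.

The first term of $u$ turns into $e^{A_1}(U_1'-aU_1)$. Either this vanishes, or its second factor has a nonzero limit of order $m_1-1$. For $i>1$, with $M$ chosen for the pair $i,1$, the $i$-th term turns into

$$e^{A_i+\ln M}\cdot\frac{(A_i-A_1)'U_i+U_i'-aU_i}{M}.$$

The fraction converges in $C^\infty$ to a nonzero multiple of $\Phi_i$. Thus $\tilde u$ satisfies the assumptions with the sum of the orders reduced by one, and the claim follows. □

We come to the main result. Like Schmitt's weak rule, it is stated in terms of numbers of units.

**Theorem 4 (RBF Rule of Signs for Thin Shells).** *For all $d\ge2$, $k\ge1$, and $\varepsilon>0$ there is some $h_0>0$ with the following property. Let $0<h\le h_0$, and let $f\not\equiv0$ be a Gaussian sum of type $(k_1,\dots,k_q)$ with at most $k$ terms. Then for all unit vectors $v$ outside a set of measure at most $\varepsilon$, the restriction of $f$ to the ray in direction $v$ has at most*

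$$\ell_n(k_1)+\cdots+\ell_n(k_q)-1$$

*zeros in $\Omega_h$.*

*Proof.* The set of directions violating the bound is closed, and hence measurable. If the theorem fails, there is a sequence of pairs $(f,h)$ with $h\to0$ for which this set has measure greater than $\varepsilon$. We suppress the index of the sequence. We shall pass to subsequences finitely many times, always independently of $v$, and show that almost every $v$ then violates the bound only finitely often. By dominated convergence, this is a contradiction.

*Groups and clusters.* We may assume that the type is fixed. For two terms with parameters $(\lambda,b)$ and $(\lambda',b')$, we may also assume that each of the sequences

$$h(\lambda-\lambda')\qquad\text{and}\qquad b-b'$$

either converges or tends to infinity in norm. The two terms belong to the same *group* if the first sequence converges, and to the same *cluster* if both do. Each group $\Gamma$ is a union of classes. Let $m_\Gamma$ be the sum of $\ell_n(k_j)$ over these classes.

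We may assume that the sum of the terms in each cluster vanishes identically either always or never. Clusters of the first kind are discarded, and so are groups that become empty.

We use the coordinates

$$x=(1+h\tau)v,$$

in which $\Omega_h$ is contained in the range $0\le\tau\le1$. We express $v$ by spherical angles $\theta$. The coordinates of $v$ are entire functions of $\theta$, and $\theta$ is a smooth coordinate system on an open subset of the sphere of full measure. Only directions in this subset are considered.

*The limit of a cluster.* Let $C$ be a cluster in the group $\Gamma$, and let $(\lambda_C,b_C)$ be the parameters of one of its terms. Write the sum of the terms in $C$ as $\exp(-\lambda_C\|x\|^2+2b_C\cdot x)\,g(x)$. Then $g$ is a Gaussian sum, and

$$g=\sum_{(j,i)\in C}\omega_{ji}\exp\left(-\Lambda_j(2\tau+h\tau^2)+2(1+h\tau)\,\beta_{ji}\cdot v\right),$$

where the $\omega_{ji}$ are real, and $\Lambda_j=h(\lambda_j-\lambda_C)$ and $\beta_{ji}=b_{ji}-b_C$ converge. Let $\Lambda_j^*$ be the limit of $\Lambda_j$.

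The right-hand side is entire in the variables $(\theta,\tau)$ and the parameters $(h,\Lambda,\beta,\omega)$. Dividing $\omega$ by its norm, we may assume that all parameters converge. Lemma 2 then yields numbers $\eta_C>0$ such that $U_C=g/\eta_C$ converges to a nonzero function $\Phi_C$ that is entire in $(\theta,\tau)$. The convergence is locally uniform and extends to all derivatives. For almost every $v$, the real function $\Phi_C(v,\cdot)$ is not identically zero.

We claim that for almost every $v$ it is an exponential polynomial of order at most $m_\Gamma$. In the new coordinates,

$$2h\left(\bar\partial_a+(\lambda_j-\lambda_C)\zeta_a\right)=\zeta_a(v)\left(\frac{\partial}{\partial\tau}+2\Lambda_j(1+h\tau)\right)+\frac{2h}{1+h\tau}\,Y_a ,$$

where $Y_a$ is a fixed smooth complex vector field on the sphere. The coefficients of this operator converge, with all derivatives, to those of $\zeta_a(v)(\partial/\partial\tau+2\Lambda_j^*)$.

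For each class $j$ in $\Gamma$, let $p_j$ be a polynomial that vanishes at the points $2h\zeta(\beta_{ji})$ with $(j,i)\in C$. Suppose that $p_j$ has bounded degree and converges to $p_j^*$. Applying Lemma 1 to $g$ and passing to the limit gives

$$\prod_{j}p_j^*\left(\zeta(v)\left(\frac{\partial}{\partial\tau}+2\Lambda_j^*\right)\right)\Phi_C(v,\cdot)=0 . \tag{2}$$

For fixed $v$ this is an ordinary differential equation with constant coefficients. We use it twice.

First, take $p_j(z)=\prod_i\,(z_1-2h\zeta_1(\beta_{ji}))$. Then $p_j^*$ is a power of $z_1$. For $\zeta_1(v)\ne0$, the operator in (2) is nonzero and all its characteristic roots are real.

Second, take $p_j$ of degree at most $\ell_n(k_j)$ with coefficient vector of norm one. Along a subsequence it converges to some $p_j^*\ne0$. A nonzero homogeneous component of $p_j^*$, evaluated at $\zeta(v)$, vanishes only on a null set of the sphere. So for almost every $v$ the operator in (2) is nonzero and has order at most $m_\Gamma$.

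The minimal constant-coefficient operator annihilating $\Phi_C(v,\cdot)$ divides both of these operators. It therefore has real roots and order at most $m_\Gamma$, as claimed.

*Comparison of clusters.* We now have $f=\sum_Ce^{A_C}U_C$ with

$$A_C=\ln\eta_C-\lambda_C(1+h\tau)^2+2(1+h\tau)\,b_C\cdot v .$$

For distinct clusters $C,C'$ put $\lambda=\lambda_C-\lambda_{C'}$ and $b=b_C-b_{C'}$. Then

$$A_C-A_{C'}=\alpha+2b\cdot v+2h(b\cdot v-\lambda)\tau-h^2\lambda\tau^2,$$

where $\alpha$ depends on neither $v$ nor $\tau$.

Suppose $C$ and $C'$ lie in the same group. Then $h\lambda$ is bounded and $M=|\alpha|+\|b\|\to\infty$. We may assume that $(\alpha,b)/M\to(\alpha^*,b^*)\ne0$. Uniformly for $\tau\in[0,1]$, the function $(A_C-A_{C'})/M$ tends to $\alpha^*+2b^*\cdot v$. Since $d\ge2$, this limit is nonzero for almost every $v$. The derivatives of $A_C-A_{C'}$ with respect to $\tau$ are $O(M)$. Hence one of the functions $\exp(\pm(A_C-A_{C'}))$ tends to zero in $C^\infty$.

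For almost every $v$, this comparison orders the clusters of each group $\Gamma$ linearly. If $C(\Gamma)$ is the largest one, which may depend on $v$, then the sum of all terms in $\Gamma$ equals

$$e^{A_{C(\Gamma)}}U_\Gamma,\qquad\text{where } U_\Gamma\to\Phi_{C(\Gamma)}(v,\cdot)\text{ in }C^\infty .$$

Now suppose $C$ and $C'$ lie in different groups. Then $M=h(|\lambda|+\|b\|)\to\infty$, and we may assume that $h(\lambda,b)/M\to(\lambda^*,b^*)\ne0$. The function $(A_C-A_{C'})'/M$ converges in $C^\infty$ to the constant $2(b^*\cdot v-\lambda^*)$, which is nonzero for almost every $v$.

Consequently, for almost every $v$, the representation $f=\sum_\Gamma e^{A_{C(\Gamma)}}U_\Gamma$ satisfies the assumptions of Lemma 3. So the number of zeros with $0\le\tau\le1$ is eventually at most $\sum_\Gamma m_\Gamma-1\le\sum_j\ell_n(k_j)-1$. This is the desired contradiction. □

A bias contributes $\ell_n(1)=1$ to the sum, which gives the bound stated in the introduction. The next result provides networks that meet it.

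**Theorem 5.** *Let $m_1,\dots,m_r\ge0$, and let $p$ be a real polynomial of degree at most $s=\sum_j(m_j+1)$. Then $p(\|x\|^2)$ is a locally uniform limit of functions computed by RBF neural networks with $r$ widths, where the $j$-th width is used for at most $\binom{2d+m_j}{m_j}$ units.*

*Proof.* For $\delta>0$ consider the differential equation

$$\frac{d}{dt}\prod_{j=1}^r\left(\frac{d}{dt}+j\delta\right)^{m_j+1}u=0 .$$

Take the solution whose derivatives of orders $0,\dots,s$ at the origin agree with those of $p$. As $\delta\to0$ the equation tends to $u^{(s+1)}=0$, so this solution tends locally uniformly to $p$. It has the form $w_0+\sum_jp_j(t)e^{-j\delta t}$ with $\deg p_j\le m_j$.

Substitute $t=\|x\|^2$ in the exponentials. In the polynomials $p_j$, substitute

$$t=\sum_{a=1}^d\frac{e^{\kappa x_a}+e^{-\kappa x_a}-2}{\kappa^2},$$

which tends locally uniformly to $\|x\|^2$ as $\kappa\to0$. Then $p_j$ becomes a polynomial of degree at most $m_j$ in $2d$ exponentials, and has at most $\binom{2d+m_j}{m_j}$ monomials. Each monomial times $e^{-j\delta\|x\|^2}$ is a multiple of a unit of width $(j\delta)^{-1/2}$. □

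**Corollary 6.** *Let $k_j=\binom{2d+m_j}{m_j}$ for $1\le j\le r$. Suppose that all $m_j$ are zero, or that $d$ is sufficiently large in terms of the $m_j$. Then for every $h>0$ some network of type $(k_1,\dots,k_r,1)$ has, on every ray, at least $\sum_{j\le r}\ell_n(k_j)$ zeros in $\Omega_h$. Hence the bound of Theorem 4 is attained.*

*Proof.* In both cases $\binom{n+m_j}{m_j}\le k_j<\binom{n+m_j+1}{m_j+1}$, so $\ell_n(k_j)=m_j+1$. Apply Theorem 5 to a polynomial of degree $s$ with $s$ simple zeros in $(1,1+h)$. □

Some restriction on the shell is necessary. The function

$$e^{-\|x\|^2}\sum_{i=0}^s(-1)^i(8d)^{-i^2}\sum_{a=1}^d\cosh(ix_a)$$

is computed by $2ds+1$ units of equal width. Its $i$-th summand outweighs all others together where $\max_a|x_a|=2i\ln(8d)$. It therefore has at least $s$ zeros on every ray.

### 2.2 Shells of Explicit Thickness

If the changes of sign occur with a margin, then an inverse polynomial thickness suffices. We use the Fock norm

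$$\Big\|\sum_\alpha a_\alpha z^\alpha\Big\|_{\mathcal F}^2=\sum_\alpha\alpha!\,|a_\alpha|^2 .$$

It is invariant under unitary changes of variables, and multiplication by $z_a$ is adjoint to $\partial_a=\partial/\partial z_a$. A homogeneous polynomial $u$ of degree $m$ on $\mathbb C^n$ satisfies

$$\|u\|_{\mathcal F}^2=n(n+1)\cdots(n+m-1)\int|u(v)|^2\,dv, \tag{3}$$

where the integral is over the unit sphere of $\mathbb C^n$.

Let $p^\dagger$ denote the adjoint of multiplication by a polynomial $p$. Leibniz' rule gives the identity $\|pu\|_{\mathcal F}^2=\sum_\alpha\|(\partial^\alpha p)^\dagger u\|_{\mathcal F}^2/\alpha!$ (Newman and Shapiro, 1966; Reznick, 1993). Applying it to each $\partial_ap$ yields

$$\sum_{a=1}^n\|(\partial_ap)\,u\|_{\mathcal F}^2=\sum_\alpha\frac{|\alpha|}{\alpha!}\,\|(\partial^\alpha p)^\dagger u\|_{\mathcal F}^2\le(\deg p)\,\|pu\|_{\mathcal F}^2 . \tag{4}$$

**Theorem 7 (RBF Rule of Signs with Margin).** *Let $d\ge4$, let $f$ be a Gaussian sum of type $(k_1,\dots,k_q)$, and put $L=\sum_j\ell_{n-1}(k_j)$. Assume that $|f|\le1$ on $\Omega_h$, where*

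$$0<\gamma\le1\qquad\text{and}\qquad h\le\frac{\gamma}{4L^{3/2}(n+L)} .$$

*If there are numbers $1\le t_0<\cdots<t_s\le1+h$ such that $(-1)^if(x)\ge\gamma$ whenever $\|x\|^2=t_i$, then $s\le L-1$.*

*Proof.* Assume $s\ge L$. If $d$ is odd, we restrict $f$ to $x_d=0$. So we may identify $\mathbb R^d$ with $\mathbb C^n$ by means of $\zeta$.

The homogeneous polynomials of degree $\ell$ on $\mathbb C^n$ form a space of dimension $\binom{n-1+\ell}{\ell}$. Hence the polynomials $p_j$ in Lemma 1 can be chosen nonzero and homogeneous of degree $\ell_{n-1}(k_j)$. Put $P=\prod_jp_j$. Let $B$ be the tensor product of the symmetric multilinear forms associated with the $p_j$. Thus $B$ is $L$-linear and $B(z,\dots,z)=P(z)$. Let $\lambda^{(i)}=\lambda_j$ if the $i$-th argument of $B$ belongs to $p_j$. Lemma 1 now reads

$$B\left(\bar\partial+\lambda^{(1)}\zeta,\dots,\bar\partial+\lambda^{(L)}\zeta\right)f=0 . \tag{5}$$

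We test this equation against an exponential B-spline. Let $E$ be the $L$-dimensional real kernel of $\prod_i(d/dt+\lambda^{(i)})$. Its nonzero members have fewer than $L$ zeros. So the determinant of a basis of $E$ at $L$ increasing points never vanishes and has constant sign. Cofactor expansion yields a signed measure

$$\pi=\sum_{i=0}^L(-1)^i\pi_i\delta_{t_i},\qquad \pi_i>0,\quad\sum_i\pi_i=1,$$

that annihilates $E$. For $I\subseteq\{1,\dots,L\}$ let $\psi_I$ be the distribution that vanishes for $t>1+h$ and solves

$$\prod_{i\in I}\left(\lambda^{(i)}-\frac{d}{dt}\right)\psi_I=\pi .$$

In particular, $\psi_\emptyset=\pi$. For $I\ne\emptyset$, variation of constants gives $\psi_I(t)=\int_{t'>t}e_I(t'-t)\,d\pi(t')$ with some $e_I\in E$. Since $E$ is invariant under translations, $\psi_I$ also vanishes for $t<1$. Therefore, for $i\in I$,

$$\psi_I(t)=\int_{t'>t}e^{\lambda^{(i)}(t-t')}\psi_{I\setminus\{i\}}(t')\,dt'=-\int_{t'\le t}e^{\lambda^{(i)}(t-t')}\psi_{I\setminus\{i\}}(t')\,dt' .$$

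In one of the two integrals the exponential is at most 1. By induction, $\int|\psi_I|\le h^{|I|}$, whatever the widths are.

Multiply (5) by $\overline{P(\zeta)}\,\psi_{\{1,\dots,L\}}(\|x\|^2)$ and integrate by parts in the sense of distributions. For smooth $u$ we have

$$(\lambda\zeta_a-\bar\partial_a)\left[u\,\psi(\|x\|^2)\right]=\zeta_au\,(\lambda\psi-\psi')(\|x\|^2)-(\bar\partial_au)\,\psi(\|x\|^2).$$

Using this $L$ times and passing to polar coordinates, we obtain

$$\sum_I(-1)^{|I|}\int\psi_I(t)\,t^{\,n-1+L-|I|}\int f(\sqrt t\,v)\,K_I(v)\,dv\,dt=0, \tag{6}$$

where

$$K_I=\sum_{a\in\{1,\dots,n\}^I}B_{I,a}\,\overline{\partial_aP},\qquad\partial_a=\prod_{i\in I}\partial_{a_i}.$$

Here $B_{I,a}(z)$ is obtained from $B$ by inserting the $a_i$-th standard basis vector at each position $i\in I$, and $z$ at all other positions. Note that $K_\emptyset=|P|^2$.

Inserting one more basis vector replaces one factor $p$, of some degree $m\ge1$, by a partial derivative of $p$ divided by $m$. Thus repeated use of (4) gives

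$$\sum_a\|B_{I,a}\|_{\mathcal F}^2\le\|P\|_{\mathcal F}^2,\qquad\sum_a\|\partial_aP\|_{\mathcal F}^2\le L^{|I|}\|P\|_{\mathcal F}^2 .$$

The polynomials on the left are homogeneous of degree $L-|I|$. By (3) and the Cauchy–Schwarz inequality,

$$\int|K_I|\,dv\le\left(\sqrt L\,(n+L)\right)^{|I|}\int|P|^2\,dv .$$

The term of (6) with $I=\emptyset$ is at least $\gamma\int|P|^2dv$. Comparing it with the other terms yields

$$\gamma\le(1+h)^{n+L}\left(\left(1+h\sqrt L\,(n+L)\right)^L-1\right)\le e^{1/4}\left(e^{\gamma/4}-1\right)<\gamma,$$

a contradiction. □

### 2.3 Discrete Inputs

When the number of sign changes is proportional to the dimension, small integer inputs suffice and no margin is needed. Let

$$X_d=\{x\in\{-1,0,1\}^d:\|x\|^2\text{ is even}\},\qquad\chi(x)=(-1)^{\|x\|^2/2}.$$

The function $\chi$ changes its sign $n$ times as the radius grows.

The following proof combines two known tools. One is the product of dual solutions, as in the XOR lemma of O'Donnell and Servedio (2010). The other is the theorem of Forster (2002): if a real $N\times N$ matrix has no zero entries and its sign matrix has spectral norm at most $\rho$, then its rank is at least $N/\rho$.

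**Theorem 8 (RBF Rule of Signs for Discrete Inputs).** *If a Gaussian sum $f$ of type $(k_1,\dots,k_q)$ satisfies $\chi f>0$ on $X_d$, then*

$$d<\sum_{j=1}^q(2\log_2k_j+3).$$

*Proof.* Otherwise we can choose disjoint blocks of coordinates of sizes $d_j=\lfloor2\log_2k_j\rfloor+3$. Set the remaining coordinates to zero. Each term of $f$ is then a product of one factor for each block. Let $V_j$ be the span of the factors on block $j$ of the terms in class $j$.

Suppose some $u\in V_j$ satisfies $\chi u>0$ on $X_{d_j}$. Let $a,a'$ range over the $2^{d_j-1}$ vectors of even weight in $\{0,1\}^{d_j}$. Then $a-a'\in X_{d_j}$. The matrix with entries

$$\chi(a)\chi(a')\,e^{\lambda_j\|a-a'\|^2}\,u(a-a')$$

has rank at most $k_j$ and signs $(-1)^{a\cdot a'}$. Its sign matrix is a submatrix of a Hadamard matrix of order $2^{d_j}$, so it has norm at most $2^{d_j/2}$. Forster's theorem gives $k_j\ge2^{d_j/2-1}$, contrary to the choice of $d_j$.

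Thus the space $\chi V_j$ contains no function that is strictly positive on $X_{d_j}$. By linear programming duality, there is a probability distribution on $X_{d_j}$ under which $\chi u$ has mean zero for all $u\in V_j$. Under the product of these distributions, $\chi$ times any term of $f$ has mean zero. This contradicts $\chi f>0$. □

## 3 An Exponential Bound for Missing Widths

We now leave the shells and work in $L^2(\mathbb R^d)$ with Lebesgue measure. The next theorem says that a width which a network does not use is hard to imitate. The proof is a rank argument of the kind used in algebraic complexity (Nisan and Wigderson, 1997). Its point is to combine different degrees so that the units of all $r$ widths have small rank simultaneously.

**Theorem 9.** *Let $g$ be a Gaussian unit of width $\sigma$, normalized so that $\|g\|_2=1$. Let $f$ be computed by an RBF neural network with zero bias and $k$ hidden units whose widths are among $\sigma_1,\dots,\sigma_r$. Suppose the numbers*

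$$\mu_j=\frac{\sigma_j^2-\sigma^2}{\sigma_j^2+\sigma^2}$$

*satisfy $|\mu_j|\ge\vartheta>0$. Then*

$$|\langle f,g\rangle|\le\sqrt k\;2^{-\ell}\,\|f\|_2,\qquad\text{where }\ell=\left\lfloor\frac{\vartheta^2n}{512\,r}\right\rfloor .$$

*Proof.* We may assume $\ell\ge1$ and, after a translation and a dilation, $g=\pi^{-d/4}e^{-\|x\|^2/2}$. The transform of Bargmann (1961),

$$F(z)=\pi^{-d/4}\int f(x)\exp\left(-\tfrac12z\cdot z+\sqrt2\,z\cdot x-\tfrac12\|x\|^2\right)dx,$$

satisfies $\|F\|_{\mathcal F}=\|f\|_2$ and $F(0)=\langle f,g\rangle$. Here the dot denotes the bilinear product. A unit of width $\sigma_j$ is transformed into a multiple of $\exp(\frac12\mu_jz\cdot z+\text{a linear form})$.

If $d$ is odd, we set $z_d=0$, which does not increase the norm. We then make the unitary change of variables

$$y_a=\frac{z_{2a-1}+\mathrm iz_{2a}}{\sqrt2},\qquad y'_a=\frac{z_{2a-1}-\mathrm iz_{2a}}{\sqrt2}.$$

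With $Q=y\cdot y'$, the function $F$ becomes a linear combination of $k$ terms

$$\exp(\mu_jQ+\beta\cdot y+\beta'\cdot y'),\qquad\beta,\beta'\in\mathbb C^n. \tag{7}$$

Consider a polynomial $G$ that is homogeneous of degree $m$ in $y$ and of degree $m$ in $y'$. We identify it with its coefficient matrix in the basis $y^\alpha y'^{\alpha'}/\sqrt{\alpha!\,\alpha'!}$. This matrix has order $N_m=\binom{n+m-1}{m}$ and Frobenius norm $\|G\|_{\mathcal F}$.

Let $Z_a$ be the matrix of multiplication by $y_a$, from degree $m$ to degree $m+1$, in the orthonormal monomial bases. Then

$$QG=\sum_aZ_aGZ_a^{\mathsf T},\qquad\sum_aZ_a^{\mathsf T}Z_a=(n+m)I,\qquad\sum_aZ_aZ_a^{\mathsf T}=(m+1)I .$$

It follows that $\operatorname{tr}(QG)=(n+m)\operatorname{tr}G$ and

$$\|QG\|_{\mathcal F}^2\le(m+1)\sum_a\|GZ_a^{\mathsf T}\|_{\mathrm{Frob}}^2=(m+1)(n+m)\|G\|_{\mathcal F}^2 .$$

So the map $G\mapsto QG/(m+1)$ multiplies the trace by $N_{m+1}/N_m$, and the squared norm by at most this factor.

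Put $L=r\ell$ and $u(t)=\prod_j(1-t/\mu_j)^\ell$. Let $\tilde u$ be the Taylor polynomial of degree $L$ of $1/u$ at the origin, and let

$$\phi=u\tilde u=\sum_{m=0}^{2L}\phi_mt^m .$$

Then $\phi$ vanishes to order at least $\ell$ at each $\mu_j$. Further, $\phi_0=1$ and $\phi_1=\cdots=\phi_L=0$. The $i$-th coefficient of $u$ has absolute value at most $\binom Li\vartheta^{-i}$, and that of $\tilde u$ at most $\binom{L+i-1}{i}\vartheta^{-i}\le4^L\vartheta^{-i}$. For $L<m\le2L$ we therefore have $|\phi_m|\le8^L\vartheta^{-m}\le(8/\vartheta)^m$, and also $N_m\ge(n/(2L))^m$. Hence

$$\eta^2:=\sum_{m\ge1}\frac{\phi_m^2}{N_m}\le\sum_{m>L}\left(\frac{128L}{\vartheta^2n}\right)^m\le\frac{4^{-L}}3 .$$

Let $F_m$ be the part of $F$ of degree $m$ in $y$ and degree $m$ in $y'$, and define

$$H=\sum_{m=0}^{2L}\phi_m\,\frac{m!}{(2L)!}\,Q^{2L-m}F_m .$$

We have $|\operatorname{tr}F_m|\le\sqrt{N_m}\,\|F_m\|_{\mathcal F}$ and $\sum_m\|F_m\|_{\mathcal F}^2\le\|f\|_2^2$. By the above properties of multiplication by $Q$ and the Cauchy–Schwarz inequality,

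$$\left|\frac{\operatorname{tr}H}{N_{2L}}-F(0)\right|\le\eta\,\|f\|_2,\qquad\frac{\|H\|_{\mathcal F}}{\sqrt{N_{2L}}}\le\sqrt{1+\eta^2}\,\|f\|_2 . \tag{8}$$

On the other hand, the term (7) contributes to $H$ a multiple of

$$\sum_{i=0}^{2L}\frac{\phi^{(i)}(\mu_j)}{(i!)^2}\,Q^{2L-i}(\beta\cdot y)^i(\beta'\cdot y')^i .$$

The summands with $i<\ell$ vanish. So this polynomial is a multiple of $(\beta\cdot y)^\ell$, and its matrix has rank at most $N_{2L-\ell}$. Consequently,

$$\frac{\operatorname{rank}H}{N_{2L}}\le k\,\frac{N_{2L-\ell}}{N_{2L}}\le k\left(\frac{2L}{n}\right)^\ell\le k\cdot256^{-\ell}.$$

Since $|\operatorname{tr}H|\le\sqrt{\operatorname{rank}H}\,\|H\|_{\mathcal F}$, we conclude from (8) that

$$|F(0)|\le\left(\sqrt k\,16^{-\ell}\sqrt{1+\eta^2}+\eta\right)\|f\|_2\le\sqrt k\,2^{-\ell}\|f\|_2 . \qquad\square$$

## 4 Computational Complexity

We now derive bounds on the size of networks with a limited number of widths. The networks may choose their widths, centers, weights, and bias freely.

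Divide $\Omega_h$ into $s+1$ concentric layers of equal volume and label them alternately with $+1$ and $-1$. We call this the *$s$-layer-change problem*. The *error* of a function $f$ is the probability, for uniformly distributed $x\in\Omega_h$, that $f(x)$ times the label of $x$ is not positive. By Theorem 5 with all $m_j=0$, a network with $s$ hidden units achieves arbitrarily small error. The following result gives the price of using fewer than $s$ widths.

**Theorem 10.** *Let $d\ge2$ and $s\ge1$, and let $h$ be sufficiently small in terms of $d$ and $s$. Let $1\le r\le s$ and $m=\lceil s/r\rceil-1$.*

*(a) The least number $K$ of hidden units with which a network with $r$ widths solves the $s$-layer-change problem with error at most $1/(4s+4)$ satisfies*

$$\max\left\{s,\binom{n+m}{m}\right\}\le K\le r\binom{2d+m}{m}.$$

*The upper bound is at most the seventh power of the lower bound. For fixed $r$ and $s$ we have $K=\Theta(d^m)$.*

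*(b) For $2/s\le\alpha<1/2$, every network with $r$ widths and error at most $1/2-\alpha$ has at least $\binom{n+m'}{m'}$ hidden units, where $m'=\lceil\alpha s/r\rceil-1$.*

*Proof.* For the upper bound, take a polynomial of degree $s$ in $\|x\|^2$ that has the correct sign in the interior of each layer. Apply Theorem 5 with all $m_j=m$.

For the lower bounds we need only consider networks with at most $\binom{n+s}{s}$ units and $f\not\equiv0$. Choose $h$ according to Theorem 4 for $k=\binom{n+s}{s}+1$ and $\varepsilon=1/(2s+2)$. Put $Z=\sum_j\ell_n(k_j)$, where the sum is over the widths of the network. On a set of rays of measure at least $1-\varepsilon$, the function $f$ has at most $Z$ zeros in $\Omega_h$.

Fix such a ray. Suppose there are $e$ layers in which $f$ has the correct sign at no point of the ray. Choose a correctly classified point in each of the other layers. Deleting one entry from a sequence destroys at most two changes of sign, so $Z\ge s-2e$. Given the ray, each layer has probability $1/(s+1)$. Hence the error of $f$ is at least

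$$(1-\varepsilon)\,\frac{s-Z}{2s+2}>\frac{s-Z-1/2}{2s+2}.$$

In case (a) this forces $Z\ge s$. Since $\ell_n(k_j)\le k_j$, the network has at least $s$ units. Moreover, some $j$ has $\ell_n(k_j)\ge m+1$, which means $k_j\ge\binom{n+m}{m}$. In case (b) we get $Z>2\alpha(s+1)-3/2\ge\alpha s$ and conclude in the same way.

Finally, $r\le s$ and $2d\le6n$, so that

$$\binom{2d+m}{m}\le\prod_{i=1}^m\left(1+\frac{6n}{i}\right)\le\binom{n+m}{m}^6 .$$

This proves the comparison of the two bounds. □

For instance, for large $d$, there is a distribution on which $d^2$ units classify almost perfectly, while every network with at most $\sqrt d$ widths and fewer than $2^n$ units has error greater than $1/2-1/\sqrt d$. The trade-off also holds for uniform approximation, and there the shell is explicit.

**Corollary 11.** *Let $d\ge4$, $1\le r\le s$, $m=\lceil s/r\rceil-1$, and $h=1/(12s^{3/2}(n+s))$. Let $T_s$ be the Chebyshev polynomial of degree $s$, and let*

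$$g(x)=T_s\left(\frac{2(\|x\|^2-1)}{h}-1\right).$$

*On $\Omega_h$, the function $g$ can be uniformly approximated to any accuracy with $s$ hidden units, and also with $r$ widths and $r\binom{2d+m}{m}$ hidden units. Every network with $r$ widths that approximates $g$ uniformly on $\Omega_h$ within $1/2$ has at least $\binom{n-1+m}{m}$ hidden units.*

*Proof.* The upper bounds follow from Theorem 5. On $\Omega_h$, the function $g$ is bounded by 1 in absolute value and takes the values $\pm1$ alternately on $s+1$ spheres. If $|f-g|\le1/2$, then one of $\pm2f/3$ is bounded by 1 in absolute value and alternates on these spheres, as in Theorem 7, with margin $\gamma=1/3$.

Put $L=1+\sum_j\ell_{n-1}(k_j)$, where the sum is over the widths. If $L\le s$, then Theorem 7 applies and gives $s\le L-1$, which is absurd. Hence $\sum_j\ell_{n-1}(k_j)\ge s$, and some $k_j$ is at least $\binom{n-1+m}{m}$. □

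An exponential gap occurs already for inputs with three possible values.

**Corollary 12.** *On $X_d$, the function $\chi$ is the sign of an RBF neural network with $\lfloor d/2\rfloor$ hidden units. With $r$ widths, more than $2^{(d-3)/(2r)-3/2}$ hidden units are required.*

*Proof.* On $X_d$, the function $\chi$ agrees with a polynomial of degree $n$ in $\|x\|^2$, so the first claim follows from Theorem 5. For a network with $k$ units, $r$ widths, and a bias, Theorem 8 gives $d<3+r(2\log_2k+3)$. □

Finally, we separate any two consecutive numbers of widths. The target uses only one unit of each width.

**Corollary 13.** *Let $g=g_0+\cdots+g_r$, where $g_i$ is the positive Gaussian with center $0$, width $3^i$, and $\|g_i\|_2=1$. Every network with $r$ widths that computes a function $f$ with $\|f-g\|_2\le1/2$ has at least*

$$\frac{4^{\lfloor n/(2048r)\rfloor}}{(2r+3)^2}$$

*hidden units. For fixed $r$ this is $2^{\Omega(d)}$.*

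*Proof.* Since $f$ is square integrable, its bias is zero. The $r+1$ open intervals $(3^{i-1/2},3^{i+1/2})$ are disjoint, so one of them contains no width of the network. For the corresponding $g_i$, Theorem 9 applies with $\vartheta=1/2$.

All summands of $g$ are positive, so $\langle g,g_i\rangle\ge1$ and $\langle f,g_i\rangle\ge1/2$. Further, $\|f\|_2\le r+3/2$. If the network has $k$ hidden units, we obtain

$$\frac12\le\sqrt k\;2^{-\lfloor n/(2048r)\rfloor}\left(r+\frac32\right),$$

which is the claim. □

## 5 Conclusion

Laguerre's proof of Descartes' rule extends to Gaussian networks with many input nodes once the coordinates are paired into complex variables. The resulting rule charges each width only the degree of a polynomial that vanishes on its centers. From it we have obtained the trade-off between the number of widths and the number of hidden units, up to a polynomial in general and with the exact exponent of $d$ when $r$ and $s$ are fixed. In addition, the networks with $1,2,3,\dots$ widths form a hierarchy with exponential gaps.

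Two questions remain. First, our proof of Theorem 4 gives no estimate for the thickness $h_0$, so the distribution in Theorem 10 is not explicit. It would be interesting to know whether an inverse polynomial thickness suffices without a margin. Second, for fixed $d$ and $r$, our lower bound grows like $s^{\lfloor d/2\rfloor}$, while the construction of Theorem 5 uses on the order of $s^d$ distinct centers. In particular, Theorem 10 gives no separation for $d\le3$. The correct exponent in fixed dimension is open.
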